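# Minimax rates for conditional prevalence from group tests with partially observed covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how accurately a conditional prevalence can be estimated from group tests when some covariates are missing, with a probability that depends on disease status and on the remaining covariates. There are $n$ randomly pooled individuals, of whom at least $N$ are expected to lie in negative groups, with $N$ at least a power of $n$. We work over Hölder classes in which the prevalence is at least as smooth as the missingness probabilities and the covariate density. We prove a pointwise minimax lower bound equal to the largest of three terms, driven by $N$, $nN$ and $N^2$. We attain it, up to a constant, for bounded groups when the two nuisance smoothness indices differ by at most one. We also attain it for growing groups when these indices are equal, under a condition on the dimensions. Thus missing covariates can slow the rate of convergence by a power of $n$, and large groups create a regime that has no counterpart for bounded groups.

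**Keywords:** double robustness, lower bound, missing at random, pooled data, quadratic functional.

## 1 Introduction

In group testing (Dorfman, 1943), specimens from several individuals are combined, and one test reveals whether any of them is infected. The prevalence $p(x)$ given a covariate value $x$ can still be estimated nonparametrically from such data. See Delaigle and Meister (2011) for random groups, and Delaigle and Hall (2012) for homogeneous groups, whose size may grow.

Delaigle, Huang and Lei (2020) extended this methodology to missing covariates. For one covariate, bounded groups and missingness depending only on disease status, their spline estimator converges at the optimal rate for complete individual data. In their section 5.3 they introduce a richer model, where $X=(W,V)$, the vector $W$ is always observed, and the probability of observing $V$ depends on both $W$ and disease status. They identify $p$ and propose a plug-in estimator, without deriving its rate. Later work treats missing specimens and imperfect tests (Delaigle and Tan, 2023, 2024). For individual data with a univariate predictor missing at random, Efromovich (2011) gives a rate-optimal estimator.

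These results might suggest that missingness only affects constants. We show that this fails in the multivariate model. There the missingness probabilities are functions, and fine fluctuations in them can combine with fluctuations of the covariate density to imitate a smooth change in $p$. Only pairs of individuals with nearly equal $W$ can tell the two explanations apart. In one version of this confusion, it is enough to know the status of one member of the pair. In another, both statuses are needed. Large groups make the second kind of pair much rarer than the first, and this gives a rate with three terms.

The closest theory concerns conditional treatment effects with rough nuisance functions. Building on Birgé and Massart (1995) and Robins et al. (2008, 2009), Kennedy et al. (2024) obtained a rate with two terms, and Hou and Li (2026) established it under a uniform design and studied rough designs. Our first two terms have the form of that rate, and we use the same principles of localised mixtures and second-order projection estimators. Those results do not cover missing covariates or pooled responses. To our knowledge, the rates below are new for this model, even without grouping. The third term, and the variance correction needed to reach it, have no analogue in that work.

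Section 2 introduces the model and the three rates. We construct our estimator in section 3. Section 4 states the lower and upper bounds and describes the effect of group size. The proofs are in Appendices A and B.

## 2 Model and data

Let $Y\in\{0,1\}$ be the disease status. Let $X=(W,V)\in[0,1]^d\times[0,1]^m$ have density $f$, where $d,m\ge1$, and put $D=d+m$. We write $\Delta=1$ if $V$ is observed and $\Delta=0$ otherwise. As in equation (5.12) of Delaigle, Huang and Lei (2020),
$$p(x)=\mathbb P(Y=1\mid X=x),\qquad \mathbb P(\Delta=1\mid X,Y)=P_Y(W).\tag{2.1}$$
The functions $p,f,P_0,P_1$ are unknown.

There are $n=Jk$ independent individuals with this distribution, in $J$ groups of size $k=k_n$ formed independently of their data. We observe the *record* $O=(W,\Delta,\Delta V)$ of each individual, and the maximum of the $Y$'s in each group.

Let $\|\cdot\|_s$ be the Hölder norm of order $s$. It is the maximum of the sup norms of the derivatives of order at most $\lceil s\rceil-1$, and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of highest order.

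**Assumption A**

(A1) $\|p\|_\gamma,\ \|P_0\|_\alpha,\ \|P_1\|_\alpha,\ \|f\|_\beta\le L$, where $0<\alpha,\beta\le\gamma$ and $L>1$.

(A2) $q_0=\mathbb P(Y=0)\ge q$, and $p,\,1-p,\,P_0,\,P_1,\,f\ge c_{\min}$, where $0<c_{\min}<\min(q,1-q)$.

(A3) $N\equiv nq^k\ge n^{\tau_0}$ for some fixed $\tau_0\in(0,1)$.

Let $\mathcal P$ be the class defined by (A1) and (A2), all constants being fixed. The expected number of individuals in negative groups is $nq_0^k\ge N$. For a fixed $x_0=(w_0,v_0)\in(0,1)^D$, we study
$$\mathcal R_n=\inf_{\hat p}\sup_{\mathcal P}\big[\mathbb E\{\hat p-p(x_0)\}^2\big]^{1/2}.$$

Put $\bar s=\max(\alpha,\beta)$, and define $\delta=\max(\delta_1,\delta_2,\delta_3)$, where
$$\delta_1=N^{-\frac1{2+D/\gamma}},\qquad \delta_2=(nN)^{-\frac1{2+D/\gamma+d/(\alpha+\beta)}},\qquad \delta_3=(N^2)^{-\frac1{2+d/\gamma+d/(2\bar s)}}.\tag{2.2}$$
The first term is the usual regression rate for $N$ complete observations (Stone, 1980). Note that $\delta_3$ involves $d/\gamma$ where the other two involve $D/\gamma$.

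Throughout, $n$ is sufficiently large. Constants $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend neither on $n$ nor on the member of $\mathcal P$.

## 3 Nonparametric estimator

### 3.1 Main ideas

Define
$$c_1=P_1pf,\quad c_0=P_0(1-p)f,\quad a_1=\int pf\,dv,\quad a_0=\int(1-p)f\,dv,\quad b_y=\int c_y\,dv,$$
and let $c=c_0+c_1$ and $a=a_0+a_1$. The functions $c$ and $a$ can be estimated without test results, while $c_0$ and $a_0$ can be estimated from the negative groups.

Let $r=p/(1-p)$ and $z=(c,a_0,a_1,b_0,b_1)$. Since $P_y=b_y/a_y$,
$$c_0=\Phi(z,r)\equiv\frac{c}{1+r\,a_0b_1/(a_1b_0)}.\tag{3.1}$$
This is a rearrangement of formula (5.16) of Delaigle, Huang and Lei (2020). Substituting estimators in it transmits their errors to $r$ at first order, although they estimate functions that may be much rougher than $r$.

We use instead two equations that are bilinear in these functions. For a candidate log odds $\ell$, let
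$$S_1(\ell)=e^\ell c_0\,b_1-c_1\int e^\ell c_0\,dv,\qquad S_2(\ell)=a_0\int e^\ell c_0\,dv-a_1b_0.\tag{3.2}$$
Put $F=pf$ and $\Gamma=\ell-\log r$. Suppressing $w$, we have
$$S_1=P_0P_1F(v)\int F(v')\{e^{\Gamma(v)}-e^{\Gamma(v')}\}\,dv',\qquad S_2=a_0P_0\int F(e^\Gamma-1)\,dv.\tag{3.3}$$
The equation $S_1=0$ determines how $\log r$ varies with $v$, as in the analysis of odds ratios from matched sets (Breslow, 1981). The equation $S_2=0$ then determines its level. We shall see that estimating the factors in (3.2) at resolution $\epsilon$ in $w$ gives a nuisance bias of order $\epsilon^{\alpha+\beta}$, provided $|\alpha-\beta|\le1$.

When $N\ll n$, a further idea is needed. The noisiest ingredient is the fine-scale part of $c_0(\cdot,v)$, which uses only members of negative groups with $V$ near $v$. By (3.1), it can be recovered from $c$, which needs no test results, and from the $a_y$ and $b_y$, which need no localisation in $v$. We therefore replace that part by a linearisation of (3.1).

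### 3.2 Estimating the equations

We consider three cases.

**Assumption B.** One of the following holds.

(B1) $|\alpha-\beta|\le1$ and $k$ is bounded.

(B2) $|\alpha-\beta|\le1$ and $\alpha+\beta\ge d\gamma/(2\gamma+D)$.

(B3) $\alpha=\beta=s$, $\ 2s<d\gamma/(2\gamma+D)$ and $2m(2s+D)<d(2\gamma+D)$.

Take $h=\delta^{1/\gamma}$ and $\epsilon=\min\{\delta^{1/(\alpha+\beta)},N^{-1/d}\}$. Take $\epsilon_0=\epsilon$ in cases (B1) and (B2), and $\epsilon_0^d=\max\{\epsilon^d,(N^2h^D\delta^2)^{-1}\}$ in case (B3). Round all three down to powers of two. Then $\epsilon\le\epsilon_0\le h$ and $\epsilon_0\le N^{-1/d}$.

Let $\Pi$ be the $L_2$ projection, in the variable $w$, onto functions that are polynomials of degree at most $4\gamma$ on each dyadic cube of side $\epsilon$. Define $\Pi_0$ likewise with $\epsilon_0$. Both act on measures through their kernels.

Suppose that $J^-$ of the first $J_1=\lfloor J/2\rfloor$ groups are negative, and set $\hat q=(J^-/J_1)^{1/k}$. Given the results of these $J_1$ tests, the records in the $J^-$ negative groups are i.i.d. with the law of $O$ given $Y=0$. We call them the *negative sample*. The records in the last $J-J_1$ groups form an independent i.i.d. sample from the law of $O$, which we call the *unlabelled sample*.

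A *batch* consists of a fraction of each sample. From its unlabelled part, let $\hat a$ be the empirical distribution of $W$, and let $\hat c$ be the average of the point masses at $(W,V)$, each multiplied by $\Delta$. Let $\hat a_0$ and $\hat c_0$ be $\hat q$ times the same measures computed from its negative part. Put $\hat a_1=\hat a-\hat a_0$ and $\hat c_1=\hat c-\hat c_0$, and let $\hat b_y$ be the $w$-marginal of $\hat c_y$. This defines $\hat z$, where measures in $w$ alone are multiplied by Lebesgue measure in $v$.

In case (B3), reserve half of each sample for a pilot. From it, estimate $c_0,c_1,a_0,a_1$ by projection, in all their variables, onto piecewise polynomials of degree at most $\gamma$ on cubes of side $\asymp N^{-1/(2s+D)}$. Choose a member of $\mathcal P$ whose corresponding functions are uniformly within
$$e_n=N^{-2sm/\{d(2\gamma+D)\}}$$
of these estimates. For measurability, take the first such member of a fixed countable subset that is dense in the uniform norm. Denote its $(z,r)$ by $(\tilde z,\tilde r)$.

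The corrected estimators of $c_0$ and $c_1$ are
$$\check c_0=\Pi_0\hat c_0+(\Pi-\Pi_0)\{\nabla_z\Phi(\tilde z,\tilde r)^\top\hat z\},\qquad \check c_1=\Pi\hat c-\check c_0.\tag{3.4}$$
In cases (B1) and (B2) we have $\Pi=\Pi_0$, and no pilot is needed. Marking by $\dagger$ the quantities computed from a second batch, let
$$\hat S_1(\ell)=e^\ell\check c_0\,\Pi\hat b_1^\dagger-\check c_1\int e^\ell\,\Pi\hat c_0^\dagger,\qquad \hat S_2(\ell)=\Pi\hat a_0\int e^\ell\,\Pi\hat c_0^\dagger-\Pi\hat a_1\,\Pi\hat b_0^\dagger,\tag{3.5}$$
where the integrals are over $v$. Finally, put $\Psi=S_1+\lambda_1S_2$ and $\hat\Psi=\hat S_1+\lambda_1\hat S_2$, for a small constant $\lambda_1>0$.

### 3.3 Solving the equations

Let $U\ni w_0$ be a dyadic cube of side $h$. Let $I$ range over the dyadic cubes of side $h$ in $[0,1]^m$, with $I_0\ni v_0$. For functions on $U\times[0,1]^m$, define the Hilbert norm
$$\|G\|^2=h^{-d}\int_U\int G^2\,\{1+\lambda_2h^{-m}1_{I_0}(v)\}\,dv\,dw.$$
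Let $Q$ be the orthogonal projection onto functions that are polynomials of degree at most $\gamma$ on each $U\times I$. Let $\mathcal K$ be the convex set of such functions bounded in absolute value by $1+\log(1/c_{\min})$.

We use projected stochastic approximation for a monotone equation, a device also used for logistic regression with missing covariates by Ray Choudhury et al. (2026). Starting from $\ell_0=0$, set
$$\ell_t=\mathrm{Proj}_{\mathcal K}\{\ell_{t-1}-\lambda_3Q\hat\Psi_t(\ell_{t-1})\},\qquad t=1,\dots,T=\lceil\log\delta^2/\log\varrho\rceil.\tag{3.6}$$
Here $\hat\Psi_t$ uses two fresh batches, each containing a fraction $\nu_t=(1-\varrho^{1/4})\varrho^{(T-t)/4}/4$ of each sample, rounded down. The constants $\lambda_1,\lambda_2,\lambda_3,\varrho\in(0,1)$ are chosen in Appendix B. Our estimator is
$$\hat p(x_0)=1/[1+\exp\{-\ell_T(x_0)\}].\tag{3.7}$$
If a required subsample is empty or no pilot exists, we take $\hat p(x_0)=1/2$.

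## 4 Asymptotic properties

### 4.1 Lower and upper bounds

Our first theorem limits the accuracy of every estimator. It is proved in Appendix A.

**Theorem 1.** *Under Assumption A, $\mathcal R_n\gtrsim\max(\delta_1,\delta_2,\delta_3)$. This remains true if $W$ is known to be uniformly distributed.*

The second, proved in Appendix B, matches this bound with no logarithmic loss.

**Theorem 2.** *Under Assumptions A and B, the estimator at (3.7) satisfies*
$$\sup_{\mathcal P}\mathbb E\{\hat p(x_0)-p(x_0)\}^2\lesssim\delta^2.$$
*Consequently, $\mathcal R_n\asymp\max(\delta_1,\delta_2,\delta_3)$.*

For bounded groups, $N\asymp n$ and $\delta_3\lesssim\delta_2$. If $|\alpha-\beta|\le1$, we obtain
$$\mathcal R_n\asymp\begin{cases}n^{-\gamma/(2\gamma+D)}&\text{if }\alpha+\beta\ge d\gamma/(2\gamma+D),\\[2pt] n^{-2/\{2+D/\gamma+d/(\alpha+\beta)\}}&\text{otherwise.}\end{cases}\tag{4.1}$$
In this range, the univariate conclusion that missingness leaves the rate unchanged extends to the multivariate model exactly when the first condition in (4.1) holds. That condition allows both nuisance functions to be much rougher than $p$.

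**Remark 1.** *If $d\le2$, then (4.1) holds without the restriction $|\alpha-\beta|\le1$. Indeed, if $|\alpha-\beta|>1$, reduce the larger index to $\min(\alpha,\beta)+1$, enlarging $L$ if necessary. Then (B2) holds, because $d\gamma/(2\gamma+D)<1$.*

### 4.2 Effect of the group size

Let $\alpha=\beta=s$, and take $k=(1-\tau)\log n/\log(1/q)+O(1)$ with $0<\tau\le1$, so that $N\asymp n^\tau$. Define
$$s_1=\frac{d\gamma}{2(2\gamma+d+m)},\qquad s_2=\frac{d\gamma}{2(2\gamma+d+2m)},\qquad \tau^*=\frac{2+d/\gamma+d/(2s)}{2+(d+2m)/\gamma+d/(2s)}.$$

**Corollary 1.** *Suppose that Assumption A holds, and that either $d\ge2m$, or $m=1$ and $\gamma\ge3/2$.*

*(i) If $s\ge s_1$, then $\mathcal R_n\asymp\delta_1$ for every $\tau$.*

*(ii) If $s_2\le s<s_1$, then $\mathcal R_n\asymp\delta_2$ for $\tau\ge s/s_1$, and $\mathcal R_n\asymp\delta_1$ otherwise.*

*(iii) If $s<s_2$, then $\mathcal R_n\asymp\delta_2$ for $\tau\ge\tau^*$, and $\mathcal R_n\asymp\delta_3$ otherwise.*

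*Proof.* If $s\ge s_1$, then (B2) holds. If $s<s_1$, then $2s<\min(\gamma,d/2)$. This gives the last inequality of (B3) when $d\ge2m$, and also when $d=m=1$ and $\gamma\ge3/2$. It remains to compare the exponents in (2.2). $\square$

In case (iii), no group size restores the rate $\delta_1$. For example, take $d=m=1$, $\gamma=2$ and $s=1/10$, so that $\delta_1=N^{-1/3}$. Then
$$\mathcal R_n\asymp\max\{(nN)^{-1/8},\,N^{-4/15}\}.$$
For bounded groups this is $N^{-1/4}$. As the groups grow, the additional records improve the exponent of $N$, but only as far as $4/15$. In higher dimension, case (iii) includes Lipschitz nuisance functions, for instance when $d=12$, $m=1$ and $\gamma=4$.

**Remark 2.** *Outside Assumption B and Remark 1, we claim only the lower bound. In particular, we do not determine the rate for growing groups when $\alpha\ne\beta$ and $\alpha+\beta$ is below the threshold in (B2). Our estimator uses the constants defining $\mathcal P$. It establishes attainability, and we do not address data-driven tuning.*

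## Appendix A Proof of Theorem 1

In this appendix, $h=\delta^{1/\gamma}$, and $U$ and $I$ are the cubes of side $h$ centred at $w_0$ and $v_0$. Put $\theta=1-q-h^d$ and $\sigma^2=\theta(1-\theta)$. We write $H^2$ for squared Hellinger distance, normalised so that total variation distance is at most $H$.

All our distributions have uniform $W$, and satisfy $\mathbb P(Y=1\mid W)=\theta$ outside $U$. Hence they satisfy $q_0\ge q$. An individual is called *labelled* if its $Y$ is revealed.

### A.1 Reduction to a local experiment

**Lemma A.1.** *Consider two priors on such members of $\mathcal P$. Suppose that all the distributions involved have the same conditional law given $W=w$, for each $w\notin U$. Suppose also that $p(x_0)$ is constant under each prior, the two values differing by $\delta'$.*

*In the local experiment, we see the records of $n'$ individuals drawn conditionally on $W\in U$, and the first $N'$ are labelled. There is a constant $C_0$ with the following property. If the two mixtures have $H^2\le1/4$ in this experiment whenever $n'\le C_0nh^d$ and $N'\le C_0Nh^d$, then $\mathcal R_n\gtrsim\delta'$.*

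*Proof.* Reveal $Y$ for everyone with $W\notin U$. In each group where none of these individuals is infected, also reveal $Y$ for the members with $W\in U$. The enlarged data determine every test result.

Condition on which individuals lie in $U$ and on the data of all the others. These variables have a fixed law, and what remains is a local experiment. We have $\mathbb En'=nh^d$ and
$$\mathbb EN'=nh^d\{1-\theta(1-h^d)\}^{k-1}\le nh^d(q+2h^d)^{k-1}\lesssim Nh^d,$$
because (A3) gives $k\lesssim\log N$, and hence $kh^d\to0$. By Markov's inequality, both counts obey the stated bounds with probability at least $1/2$, for a suitable $C_0$. The overall total variation distance is therefore at most $3/4$. Le Cam's testing argument completes the proof. $\square$

For each dimension, fix a $C^\infty$ function $\psi$ with values in $[0,1]$, equal to one on $[-1/4,1/4]^{\dim}$ and to zero outside $(-1/2,1/2)^{\dim}$. Put $\chi(w)=\psi\{(w-w_0)/h\}$. For $\epsilon\le h$, define the random phase
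$$\Theta(w)=\sum_{j\in\mathbb Z^d}\vartheta_j\,\psi(w/\epsilon-j/2),$$
where the $\vartheta_j$ are independent and uniform on $[0,2\pi]$. At every $w$, some $\vartheta_j$ has coefficient one, so $\Theta(w)$ is exactly uniform modulo $2\pi$. Let $\Theta'$ be an independent copy of $\Theta$.

Join two individuals if their $W$'s are within $\epsilon$ in the sup norm, and call the connected components *clusters*. In our priors, the conditional law at $w$ is random only through $\Theta(w)$ and $\Theta'(w)$. Distinct clusters involve disjoint sets of the $\vartheta_j$'s, so, given the $W$'s, each mixture factorises over clusters. Aronow and Lopatto (2026) use a similar factorisation.

**Lemma A.2.** *Suppose that the conditional $H^2$ of a cluster of size $l$ is at most $C^l\varsigma$, and is zero if $l=1$ or if no member is labelled. If $n'(\epsilon/h)^d$ is below a sufficiently small constant, the local experiment has $H^2\lesssim N'n'(\epsilon/h)^d\varsigma$.*

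*Proof.* Counting spanning trees, a given individual lies in a cluster of size $l\ge2$ with probability at most
$$\binom{n'-1}{l-1}l^{l-2}(2\epsilon/h)^{d(l-1)}\le\{Cn'(\epsilon/h)^d\}^{l-1}.$$
Use subadditivity of $H^2$ over products, and sum over the labelled individuals and over $l\ge2$. $\square$

Write $G=O_\epsilon(t)$ if, for each $j\ge0$, the derivatives of $G$ of order $j$ are bounded by $C_jt\epsilon^{-j}$. This implies $\|G\|_s\lesssim t\epsilon^{-s}$ for every $s>0$. Note that $\chi\cos\Theta=O_\epsilon(1)$.

We use the following family of distributions. Take a prevalence $p$ and small functions $u(w)$ and $\xi(w,v)$ with $\int\xi\,dv=0$. Put
$$G=1+u(p-\theta)/\sigma^2,\qquad \kappa=\int(1+\xi)/G\,dv,$$
and
$$f=\frac{1+\xi}{\kappa G},\qquad P_1=\frac\kappa2\Big(1+\frac u\theta\Big),\qquad P_0=\frac\kappa2\Big(1-\frac u{1-\theta}\Big).\tag{A.1}$$
Then $W$ is uniform, and direct substitution gives
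$$c=\frac{1+\xi}2,\qquad g\equiv\frac{c_1}c=p+\frac{p(1-p)}{\sigma^2}\,\frac uG.\tag{A.2}$$
When $W$ is uniform, the law of a record is determined by $c$, and the law of a labelled record is an affine function of $(c,c_1,a_1)$.

We now distinguish three cases, according to which term equals $\delta$. Below, $\lambda\in(0,1)$ is a sufficiently small fixed number, and the constants in upper bounds do not depend on it.

### A.2 The case $\delta=\delta_1$

Take $f=1$ and $P_0=P_1=1/2$. Compare $p=\theta$ with $p=\theta+\lambda\delta\,\psi\{2(x-x_0)/h\}$. Both distributions lie in $\mathcal P$, and they give the same law to a record. Each labelled individual in the local experiment contributes $O(\lambda^2\delta^2h^m)$ to $H^2$. The total is $O(\lambda^2Nh^D\delta^2)=O(\lambda^2)$, so Lemma A.1 applies.

### A.3 The case $\delta=\delta_2$

Let $\epsilon=\lambda\delta^{1/(\alpha+\beta)}$, $t_1=\lambda\epsilon^\alpha$ and $t_2=\lambda\epsilon^\beta$. Since $\delta\ge\delta_1$, we have $Nh^D\delta^2\ge1$, and therefore
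$$nNh^D\epsilon^d\delta^2=\lambda^d,\qquad n\epsilon^d\le\lambda^d,\qquad\epsilon\le h,\qquad t_1t_2=\lambda^{2+\alpha+\beta}\delta.\tag{A.3}$$

*First prior.* Use (A.1) with
$$p=\theta+\eta,\quad\eta=t_1t_2\,\psi\{2(x-x_0)/h\},\quad u=t_1\chi\cos\Theta',\quad\xi=\zeta\cos\Theta.$$
To define $\zeta$, note that $g$ in (A.2) does not involve $\xi$, and set
$$M=\mathbb Eg-\theta,\qquad\bar M=\int M\,dv,\qquad\zeta=2(M-\bar M)/t_1.$$
We have $M=0$ where $\eta=0$, and $\chi=1$ where $\eta\neq0$. Since the phase is uniform, $M$ is a smooth function of $\eta$ alone, vanishing at zero, with uniformly bounded derivatives. Hence
$$M=O_h(t_1t_2),\quad\bar M=O_h(t_1t_2h^m),\quad\zeta=O_h(t_2),\quad|\zeta|\lesssim t_2\{1_I(v)+h^m\}.$$
Moreover, $\int\zeta\,dv=0$ and $\chi\zeta=\zeta$.

Both $G-1$ and $\kappa-1$ are $O_\epsilon(t_1^2t_2)$. It follows that
$$p-\theta=O_h(t_1t_2),\qquad P_y-1/2=O_\epsilon(t_1),\qquad f-1=O_\epsilon(t_2).\tag{A.4}$$
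The relevant Hölder norms of these differences are $O(\lambda)$, so the prior is supported on $\mathcal P$.

*Second prior.* Let $p^\circ(w)=\mathbb Ea_1(w)=\theta+\mathbb E\int\eta f\,dv$, computed under the first prior. In this expectation, we may replace $\Theta(w)$ and $\Theta'(w)$ by two independent uniform angles that do not depend on $w$. Hence $p^\circ-\theta=O_h(t_1t_2h^m)$.

Keep $\xi=\zeta\cos\Theta$, but now use the same phase in $u=t_1\chi\cos\Theta$. Define
$$p=p^\circ,\quad f=1+\xi,\quad g=\theta+\bar M+u,\quad P_1=\frac g{2p^\circ},\quad P_0=\frac{1-g}{2(1-p^\circ)}.$$
Again (A.4) holds, $c=(1+\xi)/2$ and $c_1=cg$. The values of $p(x_0)$ under the two priors differ by $t_1t_2\{1+O(h^m)\}$.

*Comparison.* The random function $c$ has the same law under both priors. Thus clusters without labels contribute nothing. The two means of $a_1$ agree by construction. The mean of $2c_1$ is $\theta+M$ under the first prior, by independence. Under the second it is $\theta+\bar M+\zeta t_1/2=\theta+M$. Thus singletons contribute nothing either.

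Now consider a cluster of size $l$, and put $\omega_i=h^m+\Delta_i1_I(V_i)$. We have
$$\mathbb P(Y=1\mid W,\Delta=0)=2a_1-\int(1+\xi)g\,dv.$$
Therefore, for every distribution drawn from either prior,
$$\mathbb P(Y_i=1\mid O_i)=\theta+(2\Delta_i-1)u(W_i)+O(t_1t_2\omega_i).$$
With respect to Lebesgue and counting measures, the mixture density of the cluster given its $W$'s is thus
$$2^{-l}\,\mathbb E(AB)+O\Big(C^lt_1t_2\sum_i\omega_i\Big).$$
Here $A=\prod_i\{1+\Delta_i\xi(X_i)\}$, and $B$ is the product, over labelled members, of the Bernoulli likelihoods with means $\theta+(2\Delta_i-1)u(W_i)$.

The separate means of $A$ and $B$ are the same under both priors, and $A$ and $B$ are independent under the first. Also, $|A-1|\le C^lt_2\sum_i\omega_i$, while $B$ is within $C^lt_1$ of its nonrandom value at $u=0$. Their covariance under the second prior, and hence the difference between the two densities, is $O(C^lt_1t_2\sum_i\omega_i)$.

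Both densities are at least $C^{-l}$, and $\int\omega_i^2\lesssim h^m$. The cluster therefore has $H^2\le C^l\delta^2h^m$. By Lemma A.2 and (A.3), the local experiment has
$$H^2\lesssim Nh^d\cdot n\epsilon^d\cdot\delta^2h^m=\lambda^d.$$
Lemma A.1 gives $\mathcal R_n\gtrsim\delta_2$.

### A.4 The case $\delta=\delta_3$

Let $\epsilon=\lambda\delta^{1/(2\bar s)}$ and $t_1=\lambda\epsilon^{\bar s}$. Since $Nh^d\delta^2\ge1$,
$$N^2h^d\epsilon^d\delta^2=\lambda^d,\qquad N\epsilon^d\le\lambda^d,\qquad\epsilon\le h,\qquad t_1^2=\lambda^{2+2\bar s}\delta.\tag{A.5}$$

*First prior.* Use (A.1) with
$$p=\theta\pm\lambda\cos\{2\pi(v_1-v_{0,1})\},\qquad u=t_1\chi\cos\Theta,\qquad\xi=0,$$
where the sign will be chosen below. Then $f-1$ and $P_y-1/2$ are $O_\epsilon(t_1)$, so the prior is supported on $\mathcal P$. Here $c\equiv1/2$, so the perturbation has no effect on unlabelled records.

*Second prior.* Let $\bar a_y,\bar b_y,\bar c_y$ be the means of $a_y,b_y,c_y$ under the first prior. Take the single distribution with
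$$\bar P_y=\bar b_y/\bar a_y,\qquad\bar f=\bar c_0/\bar P_0+\bar c_1/\bar P_1,\qquad\bar p=\bar c_1/(\bar P_1\bar f).$$
It has $\int\bar f\,dv=1$, and its functions $a_y,c_y$ are exactly $\bar a_y,\bar c_y$.

By uniformity of the phase, $\bar P_y$, $\bar f$ and $\bar p$ are smooth functions of $(t_1\chi(w),v)$, and are even in the first argument. They therefore differ from $1/2$, $1$ and $p$, respectively, by $O_h(t_1^2)$. As $t_1^2\le\lambda^2h^\gamma$, this distribution is in $\mathcal P$.

*Separation.* At $x_0$, (A.2) gives
$$\mathbb Eg=p-p(1-p)(p-\theta)t_1^2/(2\sigma^4)+O(t_1^4).$$
Since $\operatorname{logit}\bar p=\operatorname{logit}(\mathbb Eg)-\log(\bar P_1/\bar P_0)$,
$$\operatorname{logit}\bar p(x_0)-\operatorname{logit}p(x_0)=\mp\frac{\lambda t_1^2}{2\sigma^4}-\log\frac{\bar P_1(w_0)}{\bar P_0(w_0)}+O(t_1^4).$$
The logarithmic term is the same for both signs, because a shift of $v_1$ by $1/2$ modulo one interchanges them. For at least one sign, therefore, $|\bar p(x_0)-p(x_0)|\gtrsim\lambda t_1^2$.

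*Comparison.* Unlabelled records have a fixed law and are independent of everything else. We discard them, so that $n'=N'$. For a labelled individual, the likelihood ratio of a draw from the first prior to the second distribution is $1+Z_i$, where $\mathbb EZ_i=0$ over the prior and $|Z_i|\lesssim t_1$.

For a cluster of size $l$, it follows that $|\mathbb E\prod_i(1+Z_i)-1|\le C^lt_1^2$, and this quantity vanishes if $l=1$. Lemma A.2 and (A.5) give
$$H^2\lesssim Nh^d\cdot N\epsilon^d\cdot t_1^4\le\lambda^d.$$
Lemma A.1 gives $\mathcal R_n\gtrsim\delta_3$, which completes the proof of Theorem 1. $\square$

## Appendix B Proof of Theorem 2

We return to the notation of section 3.

### B.1 Preliminaries

The bandwidths satisfy
$$\frac1{Nh^D}+\frac1{nNh^D\epsilon^d}+\frac1{N^2h^D\epsilon_0^d}+\frac1{N^2h^d\epsilon^d}\lesssim\delta^2.\tag{B.1}$$
For the first two terms, use $\delta\ge\max(\delta_1,\delta_2)$. For the last two, argue by cases.

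- Under (B1), both are bounded by a multiple of the second term.
- Under (B2), $\delta=\delta_1$ and $N\epsilon^d\asymp1$, so both are bounded by a multiple of the first.
- Under (B3), use the definition of $\epsilon_0$ for the third term, and $\delta\ge\max(\delta_1,\delta_3)$ for the fourth.

Under (B3) we also have $\epsilon_0^d\lesssim\epsilon^dh^{-m}$, $h\gtrsim N^{-1/(2\gamma+D)}$ and $\gamma>2s$. The last inequality of (B3) says that $e_n$ exceeds $N^{-s/(2s+D)}$ by a power of $N$. Consequently,
$$e_n\epsilon_0^{2s}\lesssim\epsilon^{2s}\le\delta,\qquad\epsilon_0^s\le e_n,\qquad\epsilon_0^\gamma\le e_n\epsilon_0^s.\tag{B.2}$$

By Chernoff's inequality, $|J^-/(J_1q_0^k)-1|\le\delta_1$ except with probability at most $2\exp\{-N\delta_1^2/(Ck)\}=O(N^{-1})$. On this event, the negative sample has size $\gtrsim N$ and $|\hat q/q_0-1|\le\delta_1$.

Under (B3), the projection estimates used for the pilot then have bias $O(N^{-s/(2s+D)})$. Bernstein's inequality, applied to each polynomial coefficient, bounds their uniform stochastic error by $CN^{-s/(2s+D)}\sqrt{\log N}$, except with probability $O(N^{-1})$. Both errors are $o(e_n)$, so the pilot exists. Since $r=c_1a_1b_0/(c_0a_0b_1)$, it satisfies
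$$\|\tilde z-z\|_\infty+\|\tilde r-r\|_\infty\lesssim e_n.\tag{B.3}$$

The exceptional events contribute $O(N^{-1})=O(\delta^2)$ to the risk. From now on we condition on the first $J_1$ test results and on the pilot data, and assume that these events do not occur. The batches are then independent. They are nonempty, because $\nu_t\gtrsim\delta^{1/2}\ge N^{-1/4}$.

On each $U\times I$, choose a basis of the polynomials of degree at most $\gamma$, orthonormal for the uniform probability measure. Its elements $\varphi$ are uniformly bounded. For a function or measure $G$, write $G[\varphi]=h^{-D}\int_{U\times I}\varphi\,G$. Then $\|QG\|^2$ is a weighted sum of the $G[\varphi]^2$, with bounded total weight. It therefore suffices to bound these coefficients uniformly.

### B.2 Monotonicity

**Lemma B.1.** *If $\lambda_1$, and then $\lambda_2$, are sufficiently small, then for all $\ell\in\mathcal K$,*
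$$\langle\Psi(\ell),\Gamma\rangle\gtrsim\|\Gamma\|^2,\qquad\|\Psi(\ell)\|\lesssim\|\Gamma\|.$$

*Proof.* The function $\Gamma$ is uniformly bounded, so (3.3) gives $|\Psi|\lesssim|\Gamma|+\int|\Gamma|\,dv$. This proves the second claim.

Fix $w$, and put $\bar\Gamma=\int\Gamma\,dv$ and $\Sigma^2=\int(\Gamma-\bar\Gamma)^2dv$. With primes denoting evaluation at $v'$, symmetrisation gives
$$\int S_1\Gamma\,dv=\tfrac12P_0P_1\iint FF'(e^\Gamma-e^{\Gamma'})(\Gamma-\Gamma')\,dv\,dv'\gtrsim\Sigma^2.$$
Writing $e^\Gamma-1=(e^{\bar\Gamma}-1)+(e^\Gamma-e^{\bar\Gamma})$, we also have
$$\int S_2\Gamma\,dv\ge C^{-1}\bar\Gamma^2-C|\bar\Gamma|\Sigma.$$
For small $\lambda_1$, these bounds yield $\int\Psi\Gamma\,dv\gtrsim\int\Gamma^2dv$.

Next, (3.3) shows that $\Psi=P_0P_1Fa_1(e^\Gamma-1)+O(\int|\Gamma|\,dv)$. Hence, pointwise,
$$\Psi\Gamma\ge C^{-1}\Gamma^2-C\int\Gamma^2dv.$$
Average this over $I_0$, multiply by a small $\lambda_2$, add the preceding integral bound, and average over $U$. $\square$

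### B.3 Bias

Let $\underline s=\min(\alpha,\beta)$. For a dyadic cube $\mathcal C$ of side $\epsilon$ and centre $w_{\mathcal C}$, define
$$\mathcal B_\varphi(A,B)=\epsilon^{-d}\int_{\mathcal C}\varphi\,(\Pi A\,\Pi B-AB)\,dw.$$
This form is symmetric in $A$ and $B$. It is bounded by a constant times the product of the sup norms of $\varphi$, $A$ and $B$ on $\mathcal C$.

**Lemma B.2.** *Suppose that $\bar s\le\underline s+1$. Let $\varphi$ be a polynomial of degree at most $\gamma$, bounded on $\mathcal C$ by a constant. Suppose that $\|H_0\|_\gamma$, $\|G_i\|_{\underline s}$ and $\|H_i\|_{\bar s}$, for $i=1,2$, are bounded. Then*
$$\mathcal B_{\varphi H_0}(G_1H_1,G_2H_2)=(H_0H_1H_2)(w_{\mathcal C})\,\mathcal B_\varphi(G_1,G_2)+O(\epsilon^{\alpha+\beta}+\epsilon^\gamma).$$

*Proof.* Let $T_G$ be the Taylor polynomial of $G$ at $w_{\mathcal C}$, of the order given by its smoothness. Replacing $H_0$ by $T_{H_0}$ costs $O(\epsilon^\gamma)$. The form $\mathcal B_{\varphi T_{H_0}}$ vanishes whenever one argument is a polynomial of degree at most $2\gamma$, because $\Pi$ projects onto degree $4\gamma$.

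Put $R_i=G_i-T_{G_i}=O(\epsilon^{\underline s})$. Since $\underline s+\min(\bar s,1)\ge\bar s$,
$$G_iH_i=T_{G_i}T_{H_i}+H_i(w_{\mathcal C})R_i+O(\epsilon^{\bar s}).$$
The form therefore equals $(H_1H_2)(w_{\mathcal C})\,\mathcal B_{\varphi T_{H_0}}(R_1,R_2)+O(\epsilon^{\underline s+\bar s})$. Replacing $T_{H_0}$ by $H_0(w_{\mathcal C})$ costs $O(\epsilon^{2\underline s+1})=O(\epsilon^{\underline s+\bar s})$. Finally, $\mathcal B_\varphi(R_1,R_2)=\mathcal B_\varphi(G_1,G_2)$. $\square$

**Lemma B.3.** *Under (B3), the remainder $R=c_0-\nabla_z\Phi(\tilde z,\tilde r)^\top z$ satisfies*
$$\|(\Pi-\Pi_0)R\|_\infty\lesssim e_n\epsilon_0^s.$$

*Proof.* The function $\Phi$ is homogeneous of degree one in $z$, so $\Phi(\tilde z,\tilde r)=\nabla_z\Phi(\tilde z,\tilde r)^\top\tilde z$. Taylor's formula with integral remainder now gives
$$R=(r-\tilde r)H+\sum_{i,j}(z_i-\tilde z_i)(z_j-\tilde z_j)H_{ij}.$$
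The functions $H$ and $H_{ij}$ have bounded $s$-Hölder norms. Indeed, both distributions lie in $\mathcal P$, so all arguments of $\Phi$ have bounded $s$-Hölder norms and are bounded away from zero.

Fix $v$ and a dyadic cube of side $\epsilon_0$. With Taylor polynomials at its centre, use the identity
$$AB-T_AT_B=A(B-T_B)+(A-T_A)T_B.$$
For $A=r-\tilde r$ and $B=H$, (B.3) bounds this by $C(e_n\epsilon_0^s+\epsilon_0^\gamma)$. For $A=z_i-\tilde z_i$ and $B=(z_j-\tilde z_j)H_{ij}$, the bound is $C\epsilon_0^s(e_n+\epsilon_0^s)$.

By (B.2), $R$ is within $Ce_n\epsilon_0^s$ of a polynomial of degree at most $2\gamma$ on this cube. The operator $\Pi-\Pi_0$ annihilates that polynomial and is bounded in the sup norm. $\square$

**Lemma B.4.** *Uniformly in $\ell\in\mathcal K$,*
$$\|Q\{\mathbb E\hat\Psi(\ell)-\Psi(\ell)\}\|\le C\delta+o(1)\|\Gamma\|.$$

*Proof.* Replacing $\hat q$ by $q_0$ changes $\mathbb E\hat\Psi$ by $O(\delta_1)$ uniformly, so we make this replacement. The two batches are independent, so the expectation of (3.5) is obtained by taking the expectation of each factor. That expectation is $\Pi$ applied to the corresponding function, except that
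$$\mathbb E\check c_0=\Pi c_0-(\Pi-\Pi_0)R,\qquad\mathbb E\check c_1=\Pi c_1+(\Pi-\Pi_0)R.$$
The terms in $R$ are absent under (B1) and (B2).

All these expectations converge uniformly to their targets, and the equations are affine in $e^\ell$. Thus $\mathbb E\hat\Psi-\Psi$ changes by at most $o(1)(|\Gamma|+\int|\Gamma|\,dv)$ when $\log r$ is replaced by $\ell$. It remains to show that its coefficients at $\log r$ are $O(\delta)$.

First omit the terms in $R$. With primes denoting evaluation at $v'$, write
$$S_1(\log r)=\int\{r\cdot c_0\cdot c_1'-r'\cdot c_1\cdot c_0'\}\,dv',$$
$$S_2(\log r)=\iint\{r'\cdot(1-p)f\cdot c_0'-1\cdot p'f'\cdot c_0\}\,dv\,dv'.$$
The expected estimator applies $\Pi$ to the last two factors of each product. Both products in $S_1$ equal $P_0P_1ff'pp'$, and both products in $S_2$ equal $P_0ff'(1-p)p'$.

Apply Lemma B.2 for fixed $v$ and $v'$, taking the first factor as $H_0$.

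- If $\alpha\le\beta$, take $\{G_1,G_2\}=\{P_0,P_1\}$ in $S_1$, and $\{G_1,G_2\}=\{1,P_0\}$ in $S_2$.
- If $\beta<\alpha$, take $\{G_1,G_2\}=\{f,f'\}$ in both.

In each difference, the two products have the same unordered pair $\{G_1,G_2\}$ and the same $H_0H_1H_2$. Their leading terms cancel by symmetry of $\mathcal B_\varphi$. Averaging over cubes and over $v,v'$ leaves $O(\epsilon^{\alpha+\beta}+\epsilon^\gamma)=O(\delta)$.

Under (B3), the terms in $R$ add
$$-\{(\Pi-\Pi_0)R\}\Big(r\,\Pi b_1+\int r\,\Pi c_0\,dv\Big).$$
For fixed $v$, on each dyadic cube of side $\epsilon_0$, the second factor is within $O(\epsilon_0^s)$ of a polynomial of degree at most $\gamma$. The first factor is orthogonal to $\varphi$ times this polynomial. By Lemma B.3 and (B.2), the contribution to each coefficient is $O(e_n\epsilon_0^{2s})=O(\delta)$. $\square$

### B.4 Variance

**Lemma B.5.** *Uniformly in nonrandom $\ell\in\mathcal K$ and in $t$,*
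$$\mathbb E\|Q\{\hat\Psi_t(\ell)-\mathbb E\hat\Psi_t(\ell)\}\|^2\lesssim\delta^2/\nu_t^2.$$

*Proof.* Write $\nu=\nu_t$. Let $K(w,w')$ equal $\epsilon^{-d}$ if $w$ and $w'$ lie in the same dyadic cube of side $\epsilon$, and zero otherwise. Define $K_0$ likewise with $\epsilon_0$. The kernels of $\Pi$ and $\Pi_0$ are bounded in absolute value by $CK$ and $CK_0$.

After integration over $v\in I$, each coefficient $\hat\Psi_t[\varphi]$ is a sum of four terms of the form $h^{-d}\int_U\hat A\hat B\,dw$. Here $\hat A$ comes from the first batch and $\hat B$ from the second.

The function $\hat B$ is a sum of at most two sample means. Each is over $\gtrsim\nu N$ records, with summands bounded by $CK(w,W)$. By (3.4), $\hat A$ is a sum of a bounded number of sample means of the following kinds:

| Bound on the summand | Number of records |
|---|---|
| $Ch^{-m}\Delta1_I(V)\,K_0(w,W)$ | $\gtrsim\nu N$ |
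| $Ch^{-m}\Delta1_I(V)\,(K+K_0)(w,W)$ | $\gtrsim\nu n$ |
| $C(K+K_0)(w,W)$ | $\gtrsim\nu N$ |

The first row comes from $\Pi_0\hat c_0$, the second from $\hat c$, and the third from the $\hat a_y$ and $\hat b_y$. All sampling densities are bounded, so $|\mathbb E\hat B|\lesssim1$ and
$$\sup_w\operatorname{var}\hat A(w)\lesssim\frac1\nu\Big(\frac1{Nh^m\epsilon_0^d}+\frac1{nh^m\epsilon^d}+\frac1{N\epsilon^d}\Big).$$
Averaging over cubes is a contraction in $L_2$. Hence, for every nonrandom $\phi\in L_2(U)$,
$$\operatorname{var}\int_U\phi\hat A\lesssim\frac{\int_U\phi^2}{\nu Nh^m},\qquad\operatorname{var}\int_U\phi\hat B\lesssim\frac{\int_U\phi^2}{\nu N}.$$
We also have $|\mathbb E\hat A|\lesssim1$. Conditioning on $\hat A$, we deduce that
$$\operatorname{var}\Big(h^{-d}\int_U\hat A\hat B\Big)\lesssim\frac{1+\sup_w\operatorname{var}\hat A(w)}{\nu Nh^d}+\frac1{\nu Nh^D}.$$
By (B.1), this is $O(\delta^2/\nu^2)$. $\square$

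### B.5 Completion of the proof

Let $\ell^*$ be the Taylor polynomial of $\log r$ on each $U\times I$. Then $\|\ell^*-\log r\|_\infty\lesssim h^\gamma\le\delta$, and $\ell^*\in\mathcal K$.

For $\ell\in\mathcal K$, put $E=\ell-\ell^*$, so that $QE=E$ and $\|E-\Gamma\|\lesssim\delta$. Lemmas B.1, B.4 and B.5, together with Young's inequality, give a constant $C_1>1$ such that
$$\langle Q\,\mathbb E\hat\Psi_t(\ell),E\rangle\ge C_1^{-1}\|E\|^2-C_1\delta^2,\qquad\mathbb E\|Q\hat\Psi_t(\ell)\|^2\le C_1\big(\|E\|^2+\delta^2/\nu_t^2\big).$$
Take $\lambda_3=C_1^{-2}$ and $\varrho=1-C_1^{-3}$. Projection onto $\mathcal K$ does not increase the distance to $\ell^*$, and the batches at step $t$ are independent of $\ell_{t-1}$. Expanding the square in (3.6) therefore gives
$$\mathbb E\|\ell_t-\ell^*\|^2\le\varrho\,\mathbb E\|\ell_{t-1}-\ell^*\|^2+C\delta^2/\nu_t^2.$$
Iterating, and using the definitions of $T$ and $\nu_t$,
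$$\mathbb E\|\ell_T-\ell^*\|^2\lesssim\varrho^T+\delta^2\sum_{t=1}^T\varrho^{(T-t)/2}\lesssim\delta^2.$$
By equivalence of norms for polynomials on $U\times I_0$, we have $|\ell_T(x_0)-\ell^*(x_0)|\lesssim\|\ell_T-\ell^*\|$. The logistic function is Lipschitz, so $\mathbb E\{\hat p(x_0)-p(x_0)\}^2\lesssim\delta^2$. Together with Theorem 1, this proves Theorem 2. $\square$
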